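# Failure of generic differentiability for quasidifferentiable functions, and a game for uniform intermediate derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a Lipschitz function on a weakly K-analytic Banach space with strictly convex dual norm which is quasidifferentiable in the sense of Pshenichniy at every point, but Gateaux differentiable only on a set of first category. Thus neither Kenderov's theorem on quasidifferentiable functions nor the Fabian–Preiss theorem on intermediate derivatives extends to such spaces. We also characterize, by a game on the dual ball, the Banach spaces on which every Lipschitz function has a uniform intermediate derivative on a set of second category. If the second player has a winning strategy, this set is residual. Such a strategy exists in all subspaces of Asplund generated spaces, and in a space that we construct outside this class.

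## 0 Introduction

A real function $f$ on a Banach space $E$ is *quasidifferentiable* at $x$, in the sense of Pshenichniy, if the one-sided derivative $f'(x;h)$ exists for every $h\in E$ and is a continuous sublinear function of $h$. It is then the support function of a $w^*$-compact convex set $\partial_pf(x)\subset E^*$. Continuous convex functions and Clarke regular functions are quasidifferentiable. Kenderov [13] proved that a continuous quasidifferentiable function on a separable space is Gateaux differentiable generically, that is, on a residual set.

Georgiev [6] derived this theorem from two facts about submonotone mappings. First, in a separable space $\partial_pf$ is generically almost strictly submonotone ([6], Theorem 4.6). Second, such mappings are generically single-valued. The second fact holds in every space with strictly convex dual norm ([6], Corollary 3.7 and Remark 4.5), and in [7] it was proved for submonotone mappings in all Gateaux smooth spaces. So it is natural to ask whether quasidifferentiable functions, like convex ones, are generically differentiable in these spaces.

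Non-separable results in this direction are due to Zhivkov [21], Georgiev and Zlateva [8], and Fabian and Preiss [5]. A functional $x^*$ is an *intermediate derivative* of $f$ at $x$ if, for every $h$, the number $\langle h,x^*\rangle$ lies between the lower and upper right Dini derivatives of $f$ at $x$ in direction $h$. When all $f'(x;h)$ exist, this means that $x^*$ is the Gateaux derivative. Fabian and Preiss showed that locally Lipschitz functions have intermediate derivatives generically in every subspace of an *Asplund generated* space, that is, of a space containing a dense continuous linear image of an Asplund space. Giles and Sciffer [10] introduced the stronger *uniform* intermediate derivative (Definition 1.1), studied further in [20]; see also [9]. We know of no earlier positive result for a space without the countable decomposition behind [5] (property (A) below), and of no earlier counterexample in a Gateaux smooth space.

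This article contains three results.

1. The answer to the question above is negative. On a weakly K-analytic space with strictly convex dual norm there is a Lipschitz, everywhere quasidifferentiable function which is generically *not* Gateaux differentiable (Theorem 5.2). By Preiss' theorem [18] such a function is still Gateaux differentiable on a dense set.

2. In an arbitrary Banach space, every Lipschitz function has a uniform intermediate derivative on a set of second category if and only if the first player has no winning strategy in a simple game on the dual ball (Theorem 4.2). A winning strategy for the second player is sufficient for this set to be residual (Theorem 2.2).

3. The last condition holds in a class of spaces strictly larger than that of Fabian and Preiss (Proposition 1.5 and Theorem 6.1).

The game is modelled on the fragmenting game of Kenderov and Moors [14], but the sets played need not decrease. This reflects the difference between convex and non-convex functions. The difference quotients of a convex function decrease with the scale, whereas a Lipschitz function can exchange one convex profile for another if it does so over many scales. Section 3 carries out this exchange, and Sections 4 and 5 both rest on it.

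## 1 Preliminaries

Let $E\ne\{0\}$ be a real Banach space and $B^*$ the closed unit ball of $E^*$. Open and closed balls in $E$ are written $B(x,r)$ and $B[x,r]$. For a non-empty bounded $S\subset E^*$ put
$$\sigma_S(h)=\sup\langle h,S\rangle,\qquad d(h,S)=\sigma_S(h)+\sigma_S(-h)=\operatorname{diam}\langle h,S\rangle .$$
A *portion* of a set $K\subset E^*$ is a non-empty relatively $w^*$-open subset of $K$. For a function $f$ and $t>0$ put
$$Q_tf(x;h)=\frac{f(x+th)-f(x)}{t},\qquad \Delta_tf(x;h)=Q_tf(x;h)+Q_tf(x;-h).$$
If $f$ is convex, then $\Delta_tf\ge0$. We shall use the fact that every non-empty bounded subset of the dual of an Asplund space has portions of arbitrarily small norm diameter [17].

**Definition 1.1** (see [10], [20]). *A functional $x^*\in E^*$ is a uniform intermediate derivative of $f$ at $x$ if there is a sequence $t_k\downarrow0$ such that $Q_{t_k}f(x;h)\to\langle h,x^*\rangle$ for every $h\in E$. The set of points at which $f$ has such a derivative is denoted by $\mathcal U(f)$.*

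The results below are unchanged if only unit vectors $h$ are considered in this definition.

**Definition 1.2** *The game $\mathcal G(E)$ is played as follows. In round $n=1,2,\dots$, Player I chooses an arbitrary non-empty set $K_n\subset B^*$, and Player II chooses a portion $S_n$ of $K_n$. Player II wins if there are $n_1<n_2<\dots$ such that*
$$d(h,S_{n_k})\to0\quad\text{for every }h\in E.$$
*Otherwise Player I wins.*

Strategies may depend on all preceding moves.

**Lemma 1.3** *If Player I has no winning strategy in $\mathcal G(E)$, then $B^*$ is $w^*$-sequentially compact.*

**Proof.** Suppose that $(x_i^*)\subset B^*$ has no $w^*$-convergent subsequence. For an infinite $N\subset\mathbf N$ let $C(N)$ be the set of $w^*$-cluster points of $(x_i^*)_{i\in N}$. It has at least two points.

Player I puts $N_1=\mathbf N$ and plays $K_n=C(N_n)$. Given $S_n$, he takes a $w^*$-open set $W$ meeting $K_n$ with $\overline W\cap K_n\subset S_n$, and puts $N_{n+1}=\{i\in N_n:x_i^*\in W\}$. Then $K_{n+1}\subset S_n$. Choose an infinite $N$ such that all the sets $N\setminus N_n$ are finite. Every $S_n$ contains $C(N)$, so Player I wins. ∎

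The next lemma is a standard use of irreducible mappings.

**Lemma 1.4** *Let $E$ be a closed subspace of a Banach space $Y$ and $R:Y^*\to E^*$ the restriction mapping. For every non-empty $K\subset B^*$ there is a non-empty subset $L$ of the unit ball of $Y^*$ such that $R(W)$ contains a portion of $K$ whenever $W$ is a portion of $L$.*

**Proof.** By the Hahn–Banach theorem and Zorn's lemma there is a minimal $w^*$-compact subset $L$ of that ball with $R(L)=\overline K^{\,w^*}$. By minimality, $\overline K^{\,w^*}\setminus R(L\setminus W)$ is a portion of $\overline K^{\,w^*}$. It meets $K$ and lies in $R(W)$. ∎

Call a set $M\subset E$ *$\varepsilon$-Asplund* if every non-empty $K\subset B^*$ has a portion $S$ with $d(h,S)\le\varepsilon$ for all $h\in M$. We say that $E$ has *property* (A) if, for every $\varepsilon>0$, its closed unit ball is a countable union of $\varepsilon$-Asplund sets. Compare the $\sigma$-Asplund generated spaces of [4].

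**Proposition 1.5** *Every closed subspace of an Asplund generated space has property* (A). *If $E$ has property* (A), *then Player II has a winning strategy in $\mathcal G(E)$.*

**Proof.** Let $E\subset Y$, and let $T:Z\to Y$ be an operator with dense range, where $Z$ is an Asplund space. The sets
$$M_i=B_E\cap\big(iT(B_Z)+\tfrac\varepsilon4B_Y\big),\qquad i\in\mathbf N,$$
cover the unit ball $B_E$. Given $K$, take $L$ from Lemma 1.4. It has a portion $W$ with $\operatorname{diam}T^*(W)\le\varepsilon/(2i)$, and then $d(h,W)\le\varepsilon$ for $h\in M_i$. Hence $M_i$ is $\varepsilon$-Asplund.

Now let $B_E=\bigcup_iM_{i,m}$, where $M_{i,m}$ is $(1/m)$-Asplund. In round $n$, Player II passes to a portion finitely many times and obtains $d(h,S_n)\le1/m$ for all $h\in M_{i,m}$ and $i,m\le n$. Then $d(h,S_n)\to0$ for every $h$. ∎

## 2 Existence of uniform intermediate derivatives

A Lipschitz function is almost linear near a segment on which its slope is almost maximal. This idea is used by Fabian and Preiss [5] and, together with slices of sets of derivatives, by Lindenstrauss and Preiss [15]. The following lemma puts it in the form of one round of the game.

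**Lemma 2.1** *Let $f$ be 1-Lipschitz on an open ball $U$. There is a non-empty set $K(U)\subset B^*$ with the following property. For every portion $S$ of $K(U)$ and every $n\in\mathbf N$ there are $t\in(0,1/n)$ and an open ball $V$ of radius less than $1/n$, with $\overline V\subset U$, such that*
$$\inf\langle h,S\rangle-\frac1n\le Q_tf(y;h)\le\sup\langle h,S\rangle+\frac1n\qquad(y\in V,\ \|h\|\le n).\tag{2.1}$$

**Proof.** Put
$$p(h)=\sup\{Q_tf(y;h):t>0,\ y\in U,\ y+th\in U\}.$$
One of the two halves of any segment has at least the slope of the whole. Repeated bisection therefore gives $p(h)=\sup_{y\in U}f^0(y;h)$, where $f^0$ is Clarke's derivative [2]. Thus $p$ is sublinear, and it is the support function of a $w^*$-compact convex subset of $B^*$. Let $K=K(U)$ be the set of its extreme points. Then $\sigma_K=p$.

By Choquet's lemma, the open slices containing an extreme point of a compact convex set form a base of its neighbourhoods in that set. So $S$ contains a set $\{x^*\in K:\langle e,x^*\rangle>p(e)-\alpha\}$ with $e\in E$ and $\alpha>0$. Rescaling $e$, we may take $\alpha=2n$. We claim that
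$$p(e+h)\le p(e)+\sigma_S(h)\qquad(\|h\|\le n).\tag{2.2}$$
Indeed, the right side bounds $\langle e+h,x^*\rangle$ for $x^*\in S$. For $x^*\in K\setminus S$ we have $\langle e+h,x^*\rangle\le p(e)-n\le p(e)+\sigma_S(h)$.

Using bisection again, choose $z$ and $t\in(0,1/n)$ with $B[z,t(\|e\|+n+1)]\subset U$ and
$$f(z+te)-f(z-te)>2tp(e)-\frac t{2n}.$$
Each of the increments $f(z+te)-f(z)$ and $f(z)-f(z-te)$ is at most $tp(e)$, so each exceeds $tp(e)-t/(2n)$. By (2.2), for $\|h\|\le n$,
$$f(z+th)-f(z-te)\le tp(e)+t\sigma_S(h),$$
$$f(z+te)-f(z+th)\le tp(e)+t\sigma_S(-h).$$
Subtracting the corresponding increments, we obtain
$$-\sigma_S(-h)-\frac1{2n}\le Q_tf(z;h)\le\sigma_S(h)+\frac1{2n}.$$
It remains to take $V=B(z,t/(4n))$. ∎

**Theorem 2.2** *Let $f$ be locally Lipschitz on an open set $\Omega\subset E$.*

*a) If Player I has no winning strategy in $\mathcal G(E)$, then $\mathcal U(f)$ is of second category in every non-empty open subset of $\Omega$.*

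*b) If Player II has a winning strategy in $\mathcal G(E)$, then $\mathcal U(f)$ is residual in $\Omega$.*

**Proof.** Consider open balls $U_1\supset V_1\supset U_2\supset V_2\supset\cdots$, where $f$ is Lipschitz on $U_1$. After multiplying $f$ by a positive constant, we may assume it is 1-Lipschitz there. Suppose that $S_n$ is a portion of $K(U_n)$ and that $V_n,t_n$ come from Lemma 2.1. The balls have exactly one common point $x$.

If Player II wins the play $(K(U_n),S_n)_n$, then $x\in\mathcal U(f)$. To see this, take $(n_k)$ from Definition 1.2 and points $x_k^*\in S_{n_k}$. Lemma 1.3 applies in both a) and b), so we may assume that $x_k^*$ is $w^*$-convergent and $t_{n_k}$ decreases. By (2.1), for each $h$ and all large $k$,
$$|Q_{t_{n_k}}f(x;h)-\langle h,x_k^*\rangle|\le d(h,S_{n_k})+1/n_k,$$
and the right side tends to zero.

a) Let $U\subset\Omega$ be non-empty and open, and let $F_n$ be closed nowhere dense sets. Let Player I play $K(U_n)$, choosing $U_1\subset U\setminus F_1$ and $U_{n+1}\subset V_n\setminus F_{n+1}$. This strategy loses some play. That play gives a point of $\mathcal U(f)\cap U$ outside $\bigcup_nF_n$.

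b) By the Banach–Mazur theorem ([12], Theorem 8.33), a set is residual if the second player in the game of decreasing non-empty open sets can force the intersection to lie in it. Inside the opponent's $n$-th open set choose a ball $U_n$ on which $f$ is Lipschitz. Let $S_n$ be the answer of the winning strategy of Player II to $K(U_1),\dots,K(U_n)$, and reply with $V_n$. The intersection then lies in $\mathcal U(f)$. ∎

**Corollary 2.3** *Suppose that Player II has a winning strategy in $\mathcal G(E)$. Let $f$ be continuous on an open set $\Omega\subset E$, and let $f'(x;h)$ exist and be finite for all $x\in\Omega$ and $h\in E$. Then $f$ is Gateaux differentiable on a residual subset of $\Omega$.*

**Proof.** By Theorem 2.2 it suffices to show that $f$ is locally Lipschitz on a dense open set. This is a standard category argument. Let $B(x_0,2\rho)\subset\Omega$. The relatively closed sets
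$$\{(x,h):|Q_tf(x;h)|\le n\text{ for }0<t\le1/n\},\qquad n\in\mathbf N,$$
cover $B(x_0,\rho)\times B(0,\rho)$. So one of them contains a product $B(x_1,\eta)\times B(h_1,\eta)$. Take distinct $x,y\in B(x_1,\eta)$ with $t:=2\|x-y\|/\eta\le1/n$. Then $x+th_1=y+th_2$ for some $h_2\in B(h_1,\eta)$. Hence $|f(x)-f(y)|\le2nt=4n\|x-y\|/\eta$. ∎

## 3 Gluing of convex functions

Fix a number $b\ge2$ and an everywhere differentiable function $\psi:\mathbf R\to[0,1]$ such that

- $0\le\psi'\le1$, $\psi=0$ on $(-\infty,1]$, and $\psi=1$ on $[b,\infty)$;
- $\psi$ is locally constant on a dense open set.

Such a pair exists by Zahorski's lemma ([1], Chapter II): if an $F_\sigma$ set has density one at each of its points, there is a bounded approximately continuous function which is positive on that set and zero elsewhere. Such a function is everywhere the derivative of its integral. Apply this to an $F_\sigma$ set of full measure among the density points of a Cantor set of positive measure, and normalize the integral.

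For $0<r\le1/10$ define the logarithmic cut-off
$$\lambda_r(\rho)=\psi\big(r\log(r/\rho)\big)\quad(\rho>0),\qquad\lambda_r(0)=1,$$
and put $\delta(r)=\frac r2e^{-b/r}$. The function $\lambda_r$ is non-increasing, equals 1 on $[0,2\delta(r)]$, and vanishes for $\rho\ge re^{-1/r}$. Also
$$|\lambda_r(\rho)-\lambda_r(\rho')|\le r\,|\log(\rho/\rho')|\qquad(\rho,\rho'>0).$$
The mapping $y\mapsto\|y-v\|$ is continuous and open on $E\setminus\{v\}$. Hence $\lambda_r(\|\cdot-v\|)$ is locally constant on a dense open subset of $E$.

**Lemma 3.1** *Let $g,G$ be $L$-Lipschitz on $E$, where $L\le2$, and let $g(v)=G(v)$. Put $g^\theta=(1-\theta)g+\theta G$, and define the blend of $g$ and $G$ at $(v,r)$ by*
$$M(y)=g(y)+\lambda_r(\|y-v\|)\,\big(G(y)-g(y)\big).$$

*a) $M$ is $(L+2Lr)$-Lipschitz, $M=g$ outside $B(v,r/2)$, and $|M-g|\le r^3/2$.*

*b) If $z\in E$, $t>0$ and $\theta=\lambda_r(\max\{t,\|z-v\|\})$, then*
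$$|Q_tM(z;h)-Q_tg^\theta(z;h)|\le8Lr\qquad(\|h\|\le1).$$

**Proof.** Let $\rho=\|y-v\|$, $s>0$ and $\theta=\lambda_r(s)$. Since $|G(y)-g(y)|\le2L\rho$, we have
$$|M(y)-g^\theta(y)|\le2Lr\rho\,|\log(\rho/s)|,\tag{3.1}$$
where the right side is read as zero if $\rho=0$.

a) Take $y'\ne y$ with $s:=\|y'-v\|\ge\rho$. Then $M(y')=g^\theta(y')$ and $\rho\log(s/\rho)\le s-\rho\le\|y-y'\|$. So (3.1) gives the Lipschitz bound. The other assertions follow from $re^{-1/r}<r/2$ and $4re^{-1/r}\le r^3/2$.

b) Take $s=\max\{t,\|z-v\|\}$. For $y\in B[z,t]$ we have $|\rho-s|\le t$ and $\rho\le2s$, and therefore $\rho|\log(\rho/s)|\le2t$. By (3.1), $|M-g^\theta|\le4Lrt$ on $B[z,t]$. ∎

We shall repeat such modifications on smaller and smaller balls. The *core* of $B(v,r)$ is the ball $B(v,r\delta(r))$.

**Definition 3.2** *A scheme consists of a dense set $D\subset E$, a set of states with an initial state $\omega_1$, and the following data.*

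*1) For each state $\omega$, a convex 2-Lipschitz function $g_\omega$ on $E$.*

*2) For each triple $(\omega,v,r)$ with $v\in D$ and $0<r\le1/10$, a 3-Lipschitz function $M=M_{\omega,v,r}$ on $E$ such that $M=g_\omega$ outside $B(v,r/2)$ and $|M-g_\omega|\le r^3$.*

*3) For each such triple, a family of pairs $(W,\omega')$, called its successors. Here $W$ is a non-empty open subset of $B(v,r)$, $\omega'$ is a state, and $M=g_{\omega'}$ on $W$. The union of the sets $W$ is dense in $B(v,r)$, and each $W$ is contained in the core or disjoint from it.*

*A successor is called advancing if $W$ is contained in the core.*

**Proposition 3.3** *For every scheme there is a 3-Lipschitz function $f:E\to\mathbf R$ such that each $x\in E$ satisfies one of the following conditions.*

*(i) $|f(y)-M(y)|\le\|y-x\|^2$ for all $y$ near $x$, where $M$ is $g_{\omega_1}$ or one of the functions $M_{\omega,v,r}$.*

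*(ii) There are triples $(\omega_n,v_n,r_n)$, $n\ge1$, starting from the initial state, with successors $(W_n,\omega_{n+1})$, such that $r_{n+1}\le r_n/10$ and $x,v_{n+1}\in W_n$. Moreover, with $M_n=M_{\omega_n,v_n,r_n}$,*
$$|Q_tf(x;h)-Q_tM_n(z;h)|\le8t\tag{3.2}$$
*whenever $\sqrt{r_{n+1}}\le t\le\sqrt{r_n}$, $\|h\|\le1$ and $z\in\{x,v_{n+1}\}$.*

*For all $x$ in a residual set, (ii) holds with infinitely many advancing successors.*

**Proof.** We construct generations of open balls with centres in $D$, each ball carrying a state. The first generation is a maximal disjoint family of such balls of radii at most $1/10$, all with state $\omega_1$.

Let $B=B(v,r)$ belong to generation $n$ and have state $\omega$. Its children form a maximal disjoint family of balls $B(v',r')$ such that $v'\in D$, $r'\le r/10$, and
$$B(v',2\sqrt{r'})\subset W$$
for some successor $(W,\omega')$ of $(\omega,v,r)$. We attach one such successor to the child and give it the state $\omega'$. By maximality, the union $O_n$ of the balls of generation $n$ is dense in $E$.

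Write $g_B=g_\omega$, $M_B=M_{\omega,v,r}$ and $u_B=M_B-g_B$. Put $f_0=g_{\omega_1}$ and $f_n=f_{n-1}+\sum u_B$, the sum being over generation $n$. By induction, $f_{n-1}=g_B$ and $f_n=M_B$ on each ball $B$ of generation $n$.

Suppose that $f_{n-1}$ is 3-Lipschitz. Then $f_n=M_B$ also on the boundary of $B$, and $f_n=f_{n-1}$ outside $O_n$. Consider a segment not contained in a single ball of generation $n$. Cut it at the points where it leaves the balls, if any, that contain its endpoints. These points lie outside $O_n$. At the two ends of each of the at most three pieces, $f_n$ agrees with one 3-Lipschitz function. So $f_n$ is 3-Lipschitz, and so is the uniform limit
$$f=g_{\omega_1}+\sum_Bu_B.$$

Fix $x$. If $x\notin B=B(v,r)$ and $u_B(y)\ne0$, then $\|y-x\|\ge r/2$, and so $|u_B(y)|\le4r\|y-x\|^2$. Summing over the generations gives
$$\sum_{B\not\ni x}|u_B(y)|\le\tfrac12\|y-x\|^2.\tag{3.3}$$
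The balls containing $x$ form a chain $B_1\supset B_2\supset\cdots$, with $B_n=B(v_n,r_n)$. This chain may be empty, finite or infinite. By induction and the choice of the children,
$$g_{\omega_1}+u_{B_1}+\dots+u_{B_n}=M_{B_n}\quad\text{on }B(v_n,2\sqrt{r_n}).\tag{3.4}$$
If the chain is empty or finite, (3.3) and (3.4) give (i).

Suppose it is infinite, and let $\sqrt{r_{n+1}}\le t\le\sqrt{r_n}$. Then $B[x,t]\subset B(v_n,2\sqrt{r_n})$ and
$$\sum_{m>n}|u_{B_m}|\le\sum_{m>n}r_m^3\le t^2/2.$$
Thus $|f-M_n|\le t^2$ on $B[x,t]$. Since $\|x-v_{n+1}\|<t^2$ and $M_n$ is 3-Lipschitz, (3.2) follows.

Finally, every non-empty open set meets $\bigcap_nO_n$, and so contains balls of arbitrarily late generations. The core of each ball meets one of its children, and the successor attached to that child is advancing. Hence, for each $n$, the union $O'_n$ of the balls of generations later than $n$ that are attached to advancing successors is open and dense. The residual set $\bigcap_n(O_n\cap O'_n)$ has the required property. ∎

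In case (ii) we call step $n$ *advancing* if $(W_n,\omega_{n+1})$ is advancing, and we write $\delta_n=\delta(r_n)$. At such a step
$$\|v_{n+1}-v_n\|<r_n\delta_n.\tag{3.5}$$

## 4 A characterization by the game

Here we prove the converse of Theorem 2.2 a). The function we use is locally a sum of two convex terms. One term keeps a corner as wide as the current move of Player II, while the other is slowly replaced by the support function of the next move of Player I. Then the two terms exchange roles.

**Theorem 4.1** *Let $\Sigma$ be any strategy of Player I in $\mathcal G(E)$. There is a Lipschitz function $f$ on $E$ with the following property. For every $x$ in a residual set there are a play $(K_m,S_m)_m$ following $\Sigma$, integers $\mu(t)\to\infty$ and numbers $\eta(t)\to0$ (as $t\downarrow0$) such that, for all small $t>0$,*
$$\Delta_tf(x;h)\ge d(h,S_{\mu(t)})-\eta(t)\qquad(\|h\|\le1).\tag{4.1}$$

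**Proof.** *The states.* We define a scheme with $D=E$. A state is a quadruple $\omega=(\pi,T,\varphi,j)$, where

- $\pi=(K_1,S_1,\dots,S_{m-1},K_m)$ is a finite play following $\Sigma$;
- $T$ is a portion of $K_m$;
- $\varphi=c+\sigma_T(\cdot-a)$, with specified $c\in\mathbf R$ and $a\in E$;
- $j$ is a convex 1-Lipschitz function on $E$.

Put $g_\omega=\varphi+j$. The initial state is $((K_1),K_1,\sigma_{K_1},0)$.

*The modification.* Given $(\omega,v,r)$, put $\alpha=r^3/(4b)$ and
$$T^0=\{x^*\in T:\langle v-a,x^*\rangle>\sigma_T(v-a)-3r\},$$
$$T^1=\{x^*\in T:\langle v-a,x^*\rangle>\sigma_T(v-a)-\alpha\}.$$
These are portions of $K_m$, and $T^1\subset T^0$. Define
$$\varphi^0=c+\sigma_{T^0}(\cdot-a),\qquad\varphi^1=\varphi(v)-\alpha+\sigma_{T^1}(\cdot-v).$$
Both functions are at most $\varphi$ on $E$. Moreover, $\varphi^0=\varphi$ on $B(v,r)$. Indeed, for $y$ in this ball and $x^*\in T\setminus T^0$,
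$$\langle y-a,x^*\rangle\le\sigma_T(v-a)-2r\le\sigma_T(y-a)-r.$$

Let $\beta(y)=2\alpha\,\psi(b-2b\|y-v\|/r)$. This function is $r^2$-Lipschitz, vanishes outside $B(v,r/2)$, equals $2\alpha$ at $v$, and is locally constant on a dense open set. Put
$$A=\max\{\varphi-\beta,\ \varphi^1\}.$$
Then $A$ is $(1+r^2)$-Lipschitz, $A=\varphi$ outside $B(v,r/2)$, and $|A-\varphi|\le r^3/2$. Since $A\ge\varphi^1$ with equality at $v$,
$$\Delta_tA(v;h)\ge d(h,T^1)\qquad(t>0,\ h\in E).\tag{4.2}$$

Let $K'$ be the answer of $\Sigma$ when $\pi$ is continued by $T^1$. Put $G=j(v)+\sigma_{K'}(\cdot-v)$, and let $J$ be the blend of $j$ and $G$ at $(v,r)$. By Lemma 3.1 b) and convexity,
$$\Delta_tJ(y;h)\ge-16r\qquad(y\in E,\ t>0,\ \|h\|\le1).\tag{4.3}$$
By Lemma 3.1 a), the function $M=A+J$ satisfies condition 2) of Definition 3.2.

*The successors.* Take all open balls $W\subset B(v,r)$ such that

- $W$ is contained in the core or disjoint from it;
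- $\beta$ and $\lambda_r(\|\cdot-v\|)$ have constant values $\beta_W$ and $\theta$ on $W$;
- one of the two functions in the maximum defining $A$ equals $A$ throughout $W$.

Their union is dense in $B(v,r)$. For each $W$ choose one of the pairs
$$(T^W,A^W)=(T^0,\varphi^0-\beta_W)\quad\text{or}\quad(T^W,A^W)=(T^1,\varphi^1)$$
so that $A=A^W$ on $W$. For $z\in W$ we have $A\ge A^W-r^2\|\cdot-z\|$ on all of $E$, with equality at $z$. Hence
$$\Delta_tA(z;h)\ge\Delta_tA^W(z;h)-2r^2\ge-2r^2\qquad(z\in W,\ \|h\|\le1).\tag{4.4}$$
If $W$ is disjoint from the core, its state is
$$\big(\pi,\ T^W,\ A^W,\ (1-\theta)j+\theta G\big).$$
If $W$ is contained in the core, then $\theta=1$, and its state is
$$\big((\pi,T^1,K'),\ K',\ G,\ A^W\big).$$
In both cases $M$ agrees on $W$ with the function of the new state. This completes the scheme.

*The estimate.* Let $f$ be given by Proposition 3.3, and let $x$ satisfy (ii) with infinitely many advancing steps. We give the objects belonging to step $n$ the index $n$. The finite plays $\pi_n$ determine an infinite play $(K_m,S_m)_m$ following $\Sigma$. Let $K_{m(n)}$ be the last move in $\pi_n$; then $m(n)\to\infty$.

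At a non-advancing step $T_{n+1}\subset T_n^0$, and at an advancing step $S_{m(n)}=T_n^1\subset T_n^0$. Therefore $S_{m(n)}\subset T_n^0$ for every $n$.

Let $\sqrt{r_{n+1}}<t\le\sqrt{r_n}$, $\|h\|\le1$ and $z=v_{n+1}$. For $x^*\in T_{n+1}^0$,
$$\varphi_{n+1}(z\pm th)\ge\varphi_{n+1}(z)-3r_{n+1}\pm t\langle h,x^*\rangle.$$
Consequently
$$\Delta_t\varphi_{n+1}(z;h)\ge d(h,S_{m(n+1)})-6t.\tag{4.5}$$
There are three cases.

1. Step $n$ is not advancing. Then $A_n^{W_n}=\varphi_{n+1}$, and (4.3)–(4.5) give
$$\Delta_tM_n(z;h)\ge d(h,S_{m(n+1)})-6t-2r_n^2-16r_n.$$

2. Step $n$ is advancing and $t\le\delta_n$. By (3.5), $B[z,t]\subset B[v_n,2\delta_n]$, and on this ball $J_n=G_n=\varphi_{n+1}$. So (4.4) and (4.5) give
$$\Delta_tM_n(z;h)\ge d(h,S_{m(n+1)})-6t-2r_n^2.$$

3. Step $n$ is advancing and $t>\delta_n$. Then $\|z-v_n\|<r_nt$ and $T_n^1=S_{m(n)}$. So (4.2) and (4.3) give
$$\Delta_tM_n(z;h)\ge\Delta_tM_n(v_n;h)-12r_n\ge d(h,S_{m(n)})-28r_n.$$

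The case that occurs does not depend on $h$. By (3.2) we obtain (4.1), with $\mu(t)\in\{m(n),m(n+1)\}$ and $\eta(t)=22t+28r_n$. ∎

**Theorem 4.2** *For a Banach space $E$ the following are equivalent.*

*a) Player I has no winning strategy in $\mathcal G(E)$.*

*b) For every locally Lipschitz function $f$ on an open set $\Omega\subset E$, the set $\mathcal U(f)$ is of second category in every non-empty open subset of $\Omega$.*

*c) For every Lipschitz function $f:E\to\mathbf R$, the set $\mathcal U(f)$ is of second category in $E$.*

**Proof.** The implication a) ⇒ b) is Theorem 2.2 a), and b) ⇒ c) is clear.

Suppose that Player I has a winning strategy, and take the corresponding $f$ from Theorem 4.1. Assume that a point $x$ of the residual set in that theorem belongs to $\mathcal U(f)$, with sequence $(t_k)$. Then $\Delta_{t_k}f(x;h)\to0$, and (4.1) gives $d(h,S_{\mu(t_k)})\to0$ for every unit vector $h$. Since $\mu(t_k)\to\infty$, Player II wins this play, a contradiction. So $\mathcal U(f)$ is of first category. ∎

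**Corollary 4.3** *The properties in Theorem 4.2 pass to closed subspaces.*

**Proof.** Let $E\subset Y$, and let Player I have a winning strategy in $\mathcal G(E)$. When it prescribes $K_n$, he plays in $\mathcal G(Y)$ the set $L_n$ of Lemma 1.4. He interprets an answer $W_n$ as a portion $S_n\subset R(W_n)$ of $K_n$. Since $d(h,S_n)\le d(h,W_n)$ for $h\in E$, he wins in $\mathcal G(Y)$. ∎

**Remark 4.4** The equivalence concerns sets of second category. For residual sets we have proved only the sufficient condition of Theorem 2.2 b). Also, we do not assert that the function in Theorem 4.1 has one-sided derivatives. To obtain them we use a particular space.

## 5 A quasidifferentiable function which is generically non-differentiable

The space in this section is built on the family of subsets of $\mathbf N^{\mathbf N}$ used by Talagrand [19] to separate weakly K-analytic spaces from weakly compactly generated ones; see also [3].

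Let $\Gamma=\mathbf N^{\mathbf N}$. For a finite sequence $s$ of positive integers, let $N_s$ be the set of all $\gamma\in\Gamma$ beginning with $s$. We write $si$ for $s$ followed by $i$. On the space $c_{00}(\Gamma)$ of finitely supported functions, with unit vectors $e_\gamma$, put
$$p_s(x)=\max_{\gamma\in N_s}|x(\gamma)|,\qquad P_s(x)=\sum_{i=1}^\infty p_{si}(x),\qquad\|x\|_0=\sup_sP_s(x).$$
Let $E_T$ be the completion. These seminorms and the coordinate functionals extend continuously to $E_T$.

The next lemma is known: its renorming assertion is a case of a theorem of Mercourakis [16]. We include a direct argument.

**Lemma 5.1** *The space $E_T$ is weakly K-analytic. It has an equivalent norm $\|\cdot\|\ge\|\cdot\|_0$ whose dual norm is strictly convex. In particular, $\|\cdot\|$ is Gateaux differentiable away from zero.*

**Proof.** We first show that, for $x^*\in E_T^*$ and $\gamma\in\Gamma$,
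$$\langle e_\xi,x^*\rangle\to0\quad\text{as }\xi\to\gamma,\ \xi\ne\gamma.\tag{5.1}$$
Any sequence tending to $\gamma$ and avoiding $\gamma$ has a subsequence $(\xi_i)$ whose first places of disagreement with $\gamma$ strictly increase. For each $s$, this subsequence meets at most two of the sets $N_{sk}$, $k\in\mathbf N$. So all finite sums $\sum\pm e_{\xi_i}$ have norm at most 2, and (5.1) follows.

By (5.1), the mapping $\gamma\mapsto\{0,e_\gamma\}$ is upper semicontinuous for the weak topology. Hence $E_T$ is the closed span of a weakly K-analytic set, and is therefore weakly K-analytic [19].

Put $q_s^\pm(x^*)=\max\{0,\sup_{\xi\in N_s}\pm\langle e_\xi,x^*\rangle\}$. These functions are sublinear and $w^*$-lower semicontinuous, and $q_s^-(x^*)=q_s^+(-x^*)$. They separate the points of $E_T^*$, since (5.1) gives
$$\langle e_\gamma,x^*\rangle=\lim_n\big(q^+_{\gamma|n}(x^*)-q^-_{\gamma|n}(x^*)\big).$$
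Choose $c_s>0$ with $\sum_sc_s<\infty$. Then
$$|x^*|^2=\|x^*\|_0^2+\sum_sc_s\big(q_s^+(x^*)^2+q_s^-(x^*)^2\big)$$
defines an equivalent dual norm. If $|x^*|=|y^*|=|(x^*+y^*)/2|$, convexity forces $q_s^\pm(x^*)=q_s^\pm(y^*)$ for all $s$, so $x^*=y^*$. A suitable multiple of the predual norm is the required norm. ∎

We equip $E_T$ with this norm.

**Theorem 5.2** *There is a Lipschitz function $f:E_T\to\mathbf R$ such that*

*a) $f$ is quasidifferentiable at every point of $E_T$;*

*b) for every $x$ in a residual set there is $\gamma\in\Gamma$, depending on $x$, with*
$$f'(x;h)=|h(\gamma)|\quad\text{for all }h\in E_T.$$

*In particular, the points at which $f$ has a Gateaux derivative, or an intermediate derivative, form a set of first category.*

**Proof.** *The scheme.* Let $D=c_{00}(\Gamma)$. Say that a function $g$ is of *type* $(s,k)$ if
$$g(y+\tau e_\gamma)=g(y)+|\tau|\tag{5.2}$$
whenever $\tau\in\mathbf R$, $i\ge k$, $\gamma\in N_{si}$, and $y\in D$ vanishes on $N_{si}$. A state is a triple $\omega=(s,k,g)$, where $g=g_\omega$ is convex, 2-Lipschitz and of type $(s,k)$. The initial state is $(\emptyset,1,P_\emptyset)$.

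Given $(\omega,v,r)$, let $l\ge k$ be the least integer such that $v$ vanishes on $N_{si}$ for all $i\ge l$. Put
$$G(y)=g(v)+P_{sl}(y-v)+\sum_{i>l}p_{si}(y-v).\tag{5.3}$$
This function is convex and 2-Lipschitz. It is both of type $(s,l+1)$ and of type $(sl,1)$. Let $M$ be the blend of $g$ and $G$ at $(v,r)$.

For the successors take all open balls $W\subset B(v,r)$ which are contained in the core or disjoint from it, and on which $\lambda_r(\|\cdot-v\|)$ has a constant value $\theta$. If $W$ is disjoint from the core, its state is $(s,\,l+1,\,(1-\theta)g+\theta G)$. If $W$ is contained in the core, its state is $(sl,1,G)$. By Lemma 3.1 this is a scheme.

Let $f$ be given by Proposition 3.3, and fix $x\in E_T$. Since $f$ is Lipschitz, it is enough to prove the existence and sublinearity of $f'(x;\cdot)$, and the formula in b), on the dense subspace $D$.

*Case 1: $x$ satisfies (i).* Then $f$ has the same one-sided derivatives at $x$ as the convex function $P_\emptyset$ or as one of the blends $M$. In the latter case the function $\chi=\lambda_r(\|\cdot-v\|)$ is Gateaux differentiable everywhere, by the choice of $\psi$ and of the norm. Therefore
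$$M'(x;h)=(1-\chi(x))\,g'(x;h)+\chi(x)\,G'(x;h)+(G(x)-g(x))\,\chi'(x;h),$$
which is sublinear in $h$.

In the remaining cases $x$ satisfies (ii). We give the objects of step $n$ the index $n$, and write $g_n^\theta=(1-\theta)g_n+\theta G_n$. Let $\sqrt{r_{n+1}}\le t\le\sqrt{r_n}$, $\|h\|\le1$ and $z\in\{x,v_{n+1}\}$. By (3.2) and Lemma 3.1 b),
$$|Q_tf(x;h)-Q_tg_n^\theta(z;h)|\le8t+16r_n,\quad\text{where }\theta=\lambda_{r_n}(\max\{t,\|z-v_n\|\}).\tag{5.4}$$

*Case 2: only finitely many steps are advancing.* Then $s_n$ is eventually constant and $l_n\to\infty$. Let $H$ be the span of finitely many vectors $e_\xi$. By (5.3) there is $n_0$ such that, for all $n\ge n_0$, step $n$ is not advancing and $G_n$ is invariant under translations from $H$.

For these $n$ we have $g_{n+1}=g_n^{\theta_n}$, where $\theta_n=\lambda_{r_n}(\|x-v_n\|)$ because $x\in W_n$. Put $a_n=\prod_{n_0\le m<n}(1-\theta_m)$. This sequence decreases to some $a\ge0$. For $h\in H$,
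$$Q_tg_n^\theta(x;h)=(1-\theta)\,a_n\,Q_tg_{n_0}(x;h).$$
Apply (5.4) with $z=x$. There $0\le\theta\le\theta_n$, so $(1-\theta)a_n\in[a_{n+1},a_n]$. Letting $t\downarrow0$ gives
$$f'(x;h)=a\,g'_{n_0}(x;h)\qquad(h\in H).$$
This is sublinear on $H$. As $H$ was arbitrary, $f'(x;\cdot)$ exists and is sublinear on $D$.

*Case 3: infinitely many steps are advancing.* The sequences $s_n$ are then the initial segments of a single $\gamma\in\Gamma$. Define $i_n$ by $\gamma\in N_{s_ni_n}$. At an advancing step $i_n=l_n$. At any other step $s_{n+1}=s_n$ and $l_{n+1}>l_n$, so $i_n>l_n$. In particular,
$$v_n\text{ vanishes on }N_{s_ni_n}\text{ for every }n.\tag{5.5}$$

Fix $h\in D$ with $\|h\|\le1$, and put $h_0=h-h(\gamma)e_\gamma$. For all large $n$ the support of $h_0$ misses $N_{s_n}$, so $G_n$ is invariant under translations by multiples of $h_0$. At an advancing step $g_{n+1}=G_n$, and at every step $g_{n+1}$ is a convex combination of $g_n$ and $G_n$. Hence $g_n$ has the same invariance for all large $n$. For such $n$ we may replace $h$ by $h(\gamma)e_\gamma$ in the quotients of $g_n^\theta$.

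Apply (5.4) with $z=v_{n+1}$.

- Suppose step $n$ is not advancing. Then $N_{s_ni_n}=N_{s_{n+1}i_{n+1}}$, and $z$ vanishes on this set by (5.5). Both $g_n$ and $G_n$ are of type $(s_n,l_n+1)$, and $i_n>l_n$. So $Q_tg_n^\theta(z;h)=|h(\gamma)|$ by (5.2).

- Suppose step $n$ is advancing and $t\le\delta_n$. By (3.5), $\theta=1$. The function $G_n$ is of type $(s_{n+1},1)$, so (5.5) again gives $Q_tg_n^\theta(z;h)=|h(\gamma)|$.

- Suppose step $n$ is advancing and $t>\delta_n$. By (5.2) for $g_n$ and (5.3) for $G_n$, we have $Q_tg_n^\theta(v_n;h)=|h(\gamma)|$. By (3.5), $\|z-v_n\|<r_nt$. So replacing $v_n$ by $z$ changes the quotient by at most $4r_n$.

Thus, for all large $n$ and $\sqrt{r_{n+1}}\le t\le\sqrt{r_n}$,
$$\big|\,Q_tf(x;h)-|h(\gamma)|\,\big|\le8t+20r_n.$$
It follows that $f'(x;h)=|h(\gamma)|$.

The three cases prove a). Case 3 holds on a residual set, which proves b). ∎

**Remark 5.3** The mapping $\partial_pf$ is bounded, has non-empty values, and is multivalued on a residual set. By [6], Corollary 3.7 and Remark 4.5, it is not almost submonotone on any dense $G_\delta$ set. So separability in Theorem 4.6 of [6] cannot be replaced by strict convexity of the dual norm, even in a weakly K-analytic space.

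## 6 Beyond subspaces of Asplund generated spaces

After Theorem 5.2 one might expect generic intermediate differentiability to characterize the spaces of Fabian and Preiss. We show that it does not. The example uses an almost disjoint family, in the manner of Johnson and Lindenstrauss [11].

**Theorem 6.1** *There is a Banach space $E$ without property* (A) *for which Player II has a winning strategy in $\mathcal G(E)$. Consequently $E$ is not a subspace of an Asplund generated space, although every locally Lipschitz function on $E$ has a uniform intermediate derivative on a residual set.*

**Proof.** *The space.* Let $\Theta$ be the set of pairs $(C,s)$, where $C\subset\mathbf R$ is countable and $s$ is a finite sequence of zeros and ones. Let $\Lambda$ be the set of pairs $\gamma=(p,(C_s)_s)$, where $p\in\mathbf R$ and, for every such $s$, $C_s$ is a countable subset of $\mathbf R$ containing $p$. We call $p$ the *label* of $\gamma$.

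The set $\Lambda$ has the cardinality of the continuum. Fix an injection $\gamma\mapsto z_\gamma$ of $\Lambda$ into $\{0,1\}^{\mathbf N}$, and put
$$A_\gamma=\{(C_s,s):s\text{ is an initial segment of }z_\gamma\}\subset\Theta.$$
These sets are countably infinite and have pairwise finite intersections.

We work in the space of bounded functions from $\Theta$ to $\ell_1(\mathbf R)$, with the supremum norm. Let $e_p$, $p\in\mathbf R$, be the unit vectors of $\ell_1(\mathbf R)$. Let $Z_p$ be the closed span of the functions

- $\mathbf 1_{\{(C,s)\}}\,e_p$, where $p\in C$;
- $u_\gamma=\mathbf 1_{A_\gamma}\,e_p$, where $\gamma$ has label $p$.

Let $E$ be the closed span of all the spaces $Z_p$.

Each $Z_p$ is an Asplund space. Indeed, it is isometric to a subspace of $C_0(\Theta\cup\Lambda)$, where $\Theta\cup\Lambda$ is the scattered locally compact space in which the points of $\Theta$ are isolated and the basic neighbourhoods of $\gamma$ consist of $\gamma$ and a cofinite part of $A_\gamma$. Such spaces of continuous functions are Asplund (see [3]).

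Let $\mathcal A$ be the family of finite unions of singletons of $\Theta$ and sets $A_\gamma$. For $A\in\mathcal A$ let $\Pi_A$ be multiplication by $\mathbf 1_A$. By almost disjointness, $\Pi_AZ_p\subset Z_p$. Moreover, $\Pi_AZ_p=\{0\}$ unless $p$ lies in the countable set
$$L(A)=\bigcup\{C:(C,s)\in A\}.$$
The vectors $x$ with $x=\Pi_Ax$ for some $A\in\mathcal A$ form a dense subspace of $E$.

*The strategy.* Given $K_n$, let $m=\sup\{\|x^*\|:x^*\in K_n\}$. Player II chooses $A_n\in\mathcal A$ and $x=\Pi_{A_n}x$ with $\|x\|\le1$ such that
$$S'_n=\{x^*\in K_n:\langle x,x^*\rangle>m-1/n\}$$
is non-empty. If $\|h\|\le1$, then $\|x\pm(h-\Pi_{A_n}h)\|\le1$. Hence
$$|\langle h-\Pi_{A_n}h,x^*\rangle|\le1/n\qquad(x^*\in S'_n).\tag{6.1}$$
He fixes an enumeration of $L(A_n)$. Let $F_n$ be the finite set formed by the first $n$ elements (or all, if there are fewer) of each of $L(A_1),\dots,L(A_n)$. Since the spaces $Z_p$ are Asplund, he can choose a portion $S_n$ of $S'_n$ with
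$$d(h,S_n)\le\|h\|/n\qquad(h\in Z_p,\ p\in F_n).\tag{6.2}$$

Let $h\in Z_p$. Either $\Pi_{A_n}h=0$ for all $n$, or $p\in F_n$ for all large $n$. In both cases (6.1) and (6.2) give $d(h,S_n)\le3\|h\|/n$ for all large $n$. The seminorms $d(\cdot,S_n)$ are bounded by $2\|\cdot\|$, so they tend to zero at every point of $E$. Thus Player II wins.

*Failure of property* (A). Suppose that the unit ball of $E$ is the union of 1-Asplund sets $M_0,M_1,\dots$. For $\alpha\in\Theta$ let $F_i(\alpha)$ be the set of labels of those $\gamma$ for which $\alpha\in A_\gamma$ and $u_\gamma\in M_i$.

Each $F_i(\alpha)$ is finite. To see this, let $K\subset B^*$ consist of the functionals $x\mapsto\langle x(\alpha),\zeta\rangle$, where $\zeta\in[-1,1]^{\mathbf R}$. Any portion $S$ of $K$ contains the image of a non-empty basic open subset of this cube, and such a subset restricts only finitely many coordinates. So $d(u_\gamma,S)=2$ whenever $\alpha\in A_\gamma$ and the label of $\gamma$ is not one of these coordinates. Taking the portion provided by the 1-Asplund set $M_i$ proves the claim.

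For fixed $s$ and $i$, the set
$$H_{s,i}=\{p\in\mathbf R:p\in F_i(C,s)\text{ for every countable }C\ni p\}$$
is finite. Otherwise a countably infinite $C\subset H_{s,i}$ would be contained in $F_i(C,s)$.

Choose $p$ outside the countable set $\bigcup_{s,i}H_{s,i}$. For each $s$, of length $|s|$, choose a countable $C_s\ni p$ with $p\notin F_{|s|}(C_s,s)$. Put $\gamma=(p,(C_s)_s)$. Then $u_\gamma\in M_i$ for some $i$. If $s$ is the initial segment of $z_\gamma$ of length $i$, then $(C_s,s)\in A_\gamma$, and so $p\in F_i(C_s,s)$. This contradicts the choice of $C_s$.

The last assertion of the theorem follows from Proposition 1.5 and Theorem 2.2 b). ∎
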